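\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}

\title{TWZO: Token-Wise Zeroth-Order Estimation\\ and a Kraft Inequality for Gradient Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zeroth-order optimizer GRZO obtains one gradient direction per example because every example has its own loss. A causal language model has a loss at each of its $n$ tokens, and the perturbation can change from token to token within the same two forward passes. We ask how many directions one sequence can supply when a perturbation also affects losses up to $h$ positions later. If $h$ is known, the answer is $n/h$. For unknown $h$ we determine the entire trade-off between ranges. Up to absolute constants, one unbiased estimator can supply $n/v(h)$ directions at every range $h$, for a nondecreasing $v$, if and only if $\sum_i h_i/v(h_i)\le1$ whenever $h_{i+1}\ge v(h_i)$. Our estimator, \textbf{TWZO}, attains every such profile. The converse covers arbitrary perturbations and nonlinear decoders, even those told $h$ after the forward passes. In particular, ignorance of the range costs a factor $\Theta(\log n/\log\log n)$. Estimators with fixed correlations across tokens, including GRZO and persistent and noise-reuse evolution strategies, pay $\Omega(n/\log n)$.
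\end{abstract}

\section{Introduction}

Zeroth-order (ZO) training estimates a gradient in $\R^D$ from loss differences, and its variance is governed by the number of directions probed per step. MeZO~\cite{mezo} probes one direction per mini-batch. Tan et al.~\cite{grzo} observe that a forward pass returns $B$ separate losses. Their optimizer, GRZO, gives each example its own direction through the sign vectors of Flipout~\cite{flipout}.

The same observation applies one level down. A sequence of length $n$ returns $n$ token losses, and the Flipout sign matrices have one row per token. GRZO fills the rows of a sequence identically and adds up its losses. \emph{How many gradient directions could it obtain by treating them separately?}

Unlike examples, tokens interact. Perturbing the weights at one position changes later losses, so crediting each loss to its own token's direction is biased. Crediting it to all earlier directions, as persistent evolution strategies do~\cite{pes}, removes the bias. It also removes nearly all of the gain, even on a sequence whose tokens happen not to interact. We would like an estimator that is always unbiased and whose variance reflects the range $h$ over which the given sequence actually interacts. That range is not available in advance, and it can differ between sequences in one batch.

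We determine, up to absolute constants, what such estimators can achieve.
\begin{itemize}
\item \textbf{Algorithm.} TWZO (Token-Wise Zeroth-Order estimation) perturbs sparse random blocks of tokens at several scales at once and reads losses away from them. It uses the two Flipout forward passes of GRZO and is unbiased for every causal dependence pattern.
\item \textbf{Theory.} A Kraft-type inequality characterizes the attainable variance profiles (Theorems~\ref{thm:upper} and~\ref{thm:lower}). It shows that the price of adapting to the range is $\Theta(\log n/\log\log n)$.
\item \textbf{Separation.} No fixed correlation pattern across tokens yields more than $O(\log n)$ directions unless its worst-case variance is superpolynomial (Proposition~\ref{prop:fixed}).
\end{itemize}
Table~\ref{tab:compare} summarizes the comparison.

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
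\textbf{Estimator} & \textbf{Directions at range $h$} & \textbf{Unbiased at all ranges}\\
\midrule
GRZO~\cite{grzo} (unnormalized), noise reuse~\cite{nres,single} & $\approx1$ & yes\\
Persistent evolution strategies~\cite{pes} & $<2$ & yes\\
Fixed correlations with $V(n)\le n^{O(1)}$ & $O(\log n)$ & yes\\
Blocks tuned to a known $h$ & $\approx n/h$ & no\\
\textbf{TWZO}, for all $h$ at once & $\Omega\bigl(\frac nh\cdot\frac{\log\log n}{\log n}\bigr)$ & yes\\
\bottomrule
\end{tabular}
\caption{Effective directions $\neff(h)=n/V(h)$ per sequence, as defined in~\eqref{eq:profile}.}
\label{tab:compare}
\end{table}

\section{Background and Related Work}

\subsection{Zeroth-Order Estimation on a Causal Sequence}

Index positions by $0,\dots,n-1$, and assume $D\ge n\ge2$ throughout. Give position $s$ its own copy $\theta_s\in\R^D$ of the weights, so that the loss at position $t$ is $\ell_t(\theta_0,\dots,\theta_t)$. At the point where all copies equal $\theta$, put
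\[
G_{ts}=\nabla_{\theta_s}\ell_t\in\R^D,\qquad g=\sum_{s\le t}G_{ts}.
\]
Then $G_{ts}=0$ for $s>t$, and $g$ is the gradient of the sequence loss. Run two forward passes with $\theta_s=\theta\pm\sigma z_s$, and divide the loss differences by $2\sigma$. Up to $O(\sigma^2)$, the result is
\begin{equation}\label{eq:obs}
y_t=\sum_{s\le t}\langle G_{ts},z_s\rangle .
\end{equation}
We work in the first-order model~\eqref{eq:obs}. It is exact for quadratic losses and is also the model of~\cite[Assumption~2]{nres}.

A \emph{scheme} draws a seed $\omega$ independently of $G$, chooses probes $z_s(\omega)\in\R^D$, and returns a measurable function $\hat g(\omega,y)$, its \emph{decoder}. It is \emph{unbiased} if $\E\hat g=g$ for every causal $G$.

We say that $G$ has \emph{range} $h$ if $G_{ts}=0$ whenever $t-s\ge h$. We measure its size by
\[
\|G_t\|_*=\max_{a\in[-1,1]^n}\Bigl\|\sum_s a_sG_{ts}\Bigr\|\le\sum_s\|G_{ts}\|,
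\qquad \En(G)=\sum_t\|G_t\|_*^2 .
\]
Thus $\|G_t\|_*$ bounds the gradient of loss $t$ through any subset of positions. The \emph{variance profile} and the \emph{effective number of directions} of a scheme are
\begin{equation}\label{eq:profile}
V(h)=\sup_{G\ne0\text{ of range }h}\frac{\E\|\hat g\|^2}{D\,\En(G)},
\qquad \neff(h)=\frac n{V(h)} .
\end{equation}
Since $\|g\|^2\le n\En(G)$, centering the second moment would change $V$ by at most $n/D$. When the contributions are aligned, so that $\|g\|^2=n\En(G)$, the second moment is at most $D\|g\|^2/\neff(h)$. To leading order this is what averaging $\neff(h)$ independent directions gives.

The unnormalized GRZO estimator uses one Rademacher direction for the whole sequence. It has $\E\|\hat g\|^2=D\|g\|^2$, and taking $G_{tt}=u$ for all $t$ shows that $\neff(h)=1$ for every $h$.

\subsection{Obtaining More from a Forward Pass}

Flipout~\cite{flipout}, GRZO~\cite{grzo} and EGGROLL~\cite{eggroll} make separate perturbations cheap across examples or population members. Local losses~\cite{ren} and probes shaped by activations~\cite{szo} reduce variance by changing the objective or using the structure of a layer. We keep the objective and use only its decomposition over tokens.

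The closest work concerns unrolled computation graphs. Truncated evolution strategies~\cite{metz} resample the perturbation in each window and are biased. Persistent evolution strategies (PES)~\cite{pes} correct the bias by accumulating past perturbations. That paper analyzes the array $G_{ts}$, and finds variance about $D\|g\|^2/2$ when it is diagonal with equal entries. ES-Single~\cite{single} and noise-reuse evolution strategies~\cite{nres} return to one direction per trajectory. Li et al.~\cite{nres} prove that this minimizes the variance of an online step within a family of periodic resampling rules. All of these unbiased methods fix the correlations between positions in advance.

\subsection{Experiments with Carryover}

Our problem is a high-dimensional relative of estimating a treatment effect under carryover. Switchback designs hold the treatment fixed on blocks and discard observations just after a switch~\cite{bojinov,huwager}. Our known-range scheme is a direct use of that idea.

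TWZO also uses inverse-probability weights~\cite{ht} and the near/far decomposition of the fast multipole method~\cite{fmm}. Its sparse activation with a priority rule resembles the conflict graph design~\cite{conflict}, which assumes a known interference graph. Logarithmic prices of adaptation are familiar in nonparametric estimation~\cite{lepski}. Here the price comes from having to commit to the probes, and it remains when the decoder knows the range.

\section{Method}

Section~\ref{sec:flip} describes token-wise probes and settles the case of a known range. Section~\ref{sec:twzo} constructs TWZO.

\subsection{Per-Token Perturbations via Sign Factorization}\label{sec:flip}

A \emph{Flipout direction} $\xi\in\R^D$ equals $U\odot rr'^{\top}$ in each layer. The Rademacher base $U$ is shared, while the sign vectors $r,r'$ are drawn afresh for each layer and direction. Conditionally on the bases, distinct directions are independent and symmetric, with $\E\xi\xi^\top=I_D$ and $\|\xi\|^2=D$.

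The perturbed layer maps the input $x_s$ at position $s$ to $Wx_s\pm\sigma\,r\odot U(r'\odot x_s)$. Giving each position its own signs and its own scalar amplitude therefore needs no matrix product beyond those of GRZO.

\begin{lemma}[Second moment]\label{lem:moment}
Let $\hat g=\sum_{a,b}\langle M_{ab},\xi_b\rangle\xi_a$, with fixed $M_{ab}\in\R^D$ and Flipout directions $\xi_a$. Conditionally on the bases, $\E\hat g=\sum_aM_{aa}$ and
\[
\E\|\hat g\|^2=D\sum_{a,b}\|M_{ab}\|^2+\sum_{a\ne b}\bigl(\langle M_{aa},M_{bb}\rangle+\langle M_{ab},M_{ba}\rangle\bigr).
\]
For independent standard Gaussian directions, the second moment gains the term $2\sum_a\|M_{aa}\|^2$.
\end{lemma}

If $h$ is known, cut the sequence into blocks of length $h$ at a uniformly random offset. Give each block one direction, and read only its last loss, with weight $h$.

\begin{proposition}[Known range]\label{prop:known}
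This scheme is unbiased on range $h$ and has $V(h)\le h+n/D$. Every scheme that is unbiased on range $h$ has $V(h)\ge h$.
\end{proposition}

\subsection{Sparse Probes at Several Scales}\label{sec:twzo}

Let $v$ be a positive function on $\{1,\dots,n\}$. A \emph{chain} for $v$ is a sequence $1\le h_1<\dots<h_m\le n$ of integers with $h_{i+1}\ge v(h_i)$. The \emph{load} of $v$ is
\begin{equation}\label{eq:load}
\kappa(v)=\max_{\text{chains}}\ \sum_{i}\frac{h_i}{v(h_i)} .
\end{equation}
TWZO takes as input a nondecreasing target $v$ with $\kappa(v)\le1$. Chains of length one show that $v(h)\ge h$.

\paragraph{Scales and densities.}
Set $L_0=1$ and
\begin{equation}\label{eq:scales}
L_{k+1}=L_k\max\{8,\lceil v(L_k)/L_k\rceil\},
\end{equation}
stopping at the first $K$ with $L_K>n$. For $0\le k<K$, set
\begin{equation}\label{eq:dens}
e_k=\max_{L_k\le h<L_{k+1},\ h\le n}\frac h{v(h)},
\qquad p_k=\frac1{16}\sum_{i=k}^{K-1}2^{k-i}e_i .
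\end{equation}
Appendix~\ref{app:params} shows that $\sum_kp_k\le1/4$.

The \emph{level-$k$ blocks} are the integer intervals $[iL_k,(i+1)L_k)$, $i\in\mathbb Z$. They are nested across levels, and $I_k(s)$ denotes the one containing $s$. Each block $I$ of level $k<K$ is independently \emph{active} with probability $p_k$, and $\chi_I$ is the indicator of this event. Each block $P$ of level at least $1$ has its own Flipout direction $\xi_P$.

\paragraph{Probes.}
If no block containing $s$ is active, set $z_s=0$. Otherwise let $k$ be the highest level at which $I_k(s)$ is active, and set
\begin{equation}\label{eq:probe}
z_s=\frac{2^k}{p_k}\,\xi_{I_{k+1}(s)} .
\end{equation}
Thus active blocks use the direction of their parent.

\paragraph{Decoder.}
Let $\Nb_0(t)=\emptyset$. For $k\ge1$ let $\Nb_k(t)=\{I_k(t),I_k(t-L_k)\}$, the block of $t$ and its predecessor. Call $t$ \emph{clean} if no block in $\Nb_1(t),\dots,\Nb_{K-1}(t)$ is active. Let $c_t$ be the indicator of this event, whose probability is $\pi=\prod_{k=1}^{K-1}(1-p_k)^2\ge1/2$. The estimator is
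\begin{equation}\label{eq:decode}
\hat g=\sum_ty_tw_t,\qquad
w_t=\frac{c_t}{\pi}\sum_{k=0}^{K-1}2^{-k}\sum_{P\in\Nb_{k+1}(t)}\xi_P .
\end{equation}

Level $k$ measures lags roughly between $L_k$ and $L_{k+1}$. For $k\ge1$, a clean position is more than $L_k$ steps past every earlier active block of that level. The probes of levels coarser than the true range therefore never reach a loss that is read. The factors $2^{\pm k}$ cancel in the mean and make the interference between levels summable.

\section{Theoretical Analysis}

All proofs are in the appendices. The first two theorems concern TWZO with a nondecreasing target $v$ of load at most one.

\begin{theorem}[Unbiasedness]\label{thm:unbiased}
TWZO satisfies $\E\hat g=g$ for every causal $G$, conditionally on the bases.
\end{theorem}

\begin{theorem}[Variance Bound]\label{thm:upper}
TWZO satisfies $V(h)\le C\,v(h)$ for all $1\le h\le n$, where $C$ is an absolute constant. One may take $C=24000$.
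\end{theorem}

\begin{theorem}[Kraft Inequality]\label{thm:lower}
Fix any distribution of probes. For each $h$, choose any decoder that is unbiased on range $h$, and let $V(h)$ be its value in~\eqref{eq:profile}. Then
\[
\kappa(144\,V)\le1 .
\]
\end{theorem}

The profile of a single scheme is nondecreasing. Hence every unbiased scheme with a finite profile is matched by an instance of TWZO, at all ranges simultaneously, within an absolute constant.

\paragraph{What the ranges compete for.}
Normalize the probes to unit length. Their Gram matrix has trace at most $n$. The proof of Theorem~\ref{thm:lower} shows that attaining $V(h)$ requires a fraction of order $h/V(h)$ of this budget, placed on eigenvalues with indices roughly between $n/V(h)$ and $n/h$. Along a chain these windows are disjoint, so their costs add, as the costs of codewords do in Kraft's inequality~\cite{kraft}.

\begin{corollary}[Price of adaptation]\label{cor:price}
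Let $\Lambda_n$ be the least positive integer with $\Lambda_n^{\Lambda_n}>n$, so that $\Lambda_n\sim\ln n/\ln\ln n$.
\begin{enumerate}
\item[(a)] TWZO can attain $V(h)\le2C\min\{\Lambda_nh,n\}$ for all $h$. Every unbiased scheme has $V(h)\ge\Lambda_nh/145$ for some $h$.
\item[(b)] Write $x=2+\log_2h$ and fix $\delta\ge0$. A bound $V(h)=O(hx(\log_2x)^\delta)$, with a constant independent of $n$, is attainable if and only if $\delta>0$.
\item[(c)] For any $m\ge1$ candidate ranges, TWZO can attain $V(h)=O(mh)$ at each candidate and $V(n)=O(mn)$.
\end{enumerate}
\end{corollary}

The factor $\log\log n$ appears because a probe of density about $1/\Lambda$ can serve all lags between $L$ and $\Lambda L$. Only $\log n/\log\Lambda$ such probes are needed, and they fit into one sequence when $\Lambda\log\Lambda\gtrsim\log n$.

\paragraph{Decaying dependence.}
The range need not be finite. Let $G^{(0)}$ be the diagonal of $G$, and let $G^{(i)}$ contain the lags in $[2^{i-1},2^i)$. TWZO is linear in $G$, so Minkowski's inequality gives
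\[
\bigl(\E\|\hat g\|^2\bigr)^{1/2}\le\sum_i\bigl(2CD\Lambda_n2^i\,\En(G^{(i)})\bigr)^{1/2}
\]
for the scheme in part~(a). If $\En(G^{(i)})\le\En_0\min\{1,(h/2^i)^{1+\alpha}\}$ for some $\alpha>0$, the sum is geometric on both sides of $2^i=h$. It yields $\E\|\hat g\|^2=O_\alpha(D\Lambda_nh\En_0)$.

\paragraph{Why the correlations must be random.}
A scheme has \emph{fixed correlations} if $z_s=\sum_a\alpha_{sa}\xi_a$ and $\hat g=\sum_ty_t\sum_a\beta_{ta}\xi_a$, with finitely many Flipout or independent Gaussian directions and deterministic coefficients $\alpha_{sa}$. The $\beta_{ta}$ may be random if they are integrable and independent of the directions. This covers unnormalized GRZO, the unbiased estimators of~\cite{pes,nres,single}, and their combinations with randomized truncation~\cite{artbp} in the decoder.

\begin{proposition}[Fixed correlations]\label{prop:fixed}
For an unbiased scheme with fixed correlations, $N=\neff(1)/2$ satisfies
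\[
e^{N/2}\le1+\sqrt{2eN\,V(n)} .
\]
Consequently $\neff(1)=O(\log V(n))$ and $\max_hV(h)/h=\Omega(n/\log n)$.
\end{proposition}

\begin{assumption}\label{ass:conv}
The expected sequence loss $F$ is $\mathcal L$-smooth, is bounded below by $F^\star$, and has $\nabla F=\E g$. At every $\theta$, the Jacobian $G$ of a random sequence and its least range $h(G)$ satisfy $\E[v(h(G))\En(G)]\le\Sigma^2$.
\end{assumption}

\begin{corollary}[Nonconvex Convergence]\label{cor:conv}
In model~\eqref{eq:obs} and under Assumption~\ref{ass:conv}, average TWZO over $B$ independent sequences per step and use a step size $\eta\le1/\mathcal L$. Then
\[
\frac1T\sum_{i=0}^{T-1}\E\|\nabla F(\theta^{(i)})\|^2\le\frac{2(F(\theta^{(0)})-F^\star)}{\eta T}+\frac{C\mathcal L\eta D\Sigma^2}{B}.
\]
\end{corollary}

\paragraph{Comparison with GRZO.}
The same argument for unnormalized GRZO has $n\,\E\En(G)$ in place of $C\Sigma^2$. On data of range $h$, TWZO therefore lowers the stochastic term of the bound by a factor of order $n/(h\Lambda_n)$. This gain is on top of the factor $1/B$. It requires no agreement between different examples, whereas GRZO's gain over MeZO depends on their gradients being aligned.

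\section{Conclusion}

The token axis supplies $n/h$ gradient directions when the interaction range $h$ is known. When it is unknown, the ranges compete for the trace of one Gram matrix, and the load~\eqref{eq:load} describes the feasible allocations up to constants. Sparse token-wise Flipout probes realize all of them in two forward passes.

\section*{Limitations}

This paper contains no experiments. The constant in Theorem~\ref{thm:upper} is not optimized and is too large to certify a gain at ordinary context lengths.

The bounds are worst-case relative to $\En(G)$. If token gradients largely cancel, one shared direction can be better on that instance. A gain also requires many loss-bearing tokens and mostly local dependence. Proposition~\ref{prop:known} with $h=n$ rules out a worst-case gain when all losses may act through one initial token.

The lower bounds treat $G$ as an arbitrary causal array, and do not cover methods that use activations to constrain it. Finally, we do not analyze rounding error or GRZO's group-relative normalization.

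\appendix

\section{TWZO Algorithm}

Compute~\eqref{eq:scales} and~\eqref{eq:dens} once. At each step draw the bases, and do the following independently for each sequence.
\begin{enumerate}
\item Draw the indicators $\chi_I$ and seeds for the sign vectors of the directions $\xi_P$.
\item Run two Flipout passes with the probes~\eqref{eq:probe}, and set $y_t=(\ell_t^+-\ell_t^-)/(2\sigma)$.
\item For each block $P$ of level $k+1$, compute $b_P=2^{-k}\pi^{-1}\sum_{t:\,P\in\Nb_{k+1}(t)}c_ty_t$.
\item In each layer, regenerate the signs and form $U\odot\sum_Pb_Pr_Pr_P'^{\top}$.
\end{enumerate}
At most $\sum_{k=1}^K(n/L_k+2)\le n/7+2K$ directions occur. The last step is one matrix product per layer with that inner dimension.

\section{Unbiasedness and Variance of TWZO}

Throughout this appendix we condition on the bases. Write $G_{tS}=\sum_{s\in S}G_{ts}$. For disjoint sets $S_i$ and independent random signs $\varepsilon_i$,
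\begin{equation}\label{eq:partition}
\sum_i\|G_{tS_i}\|^2=\E\Bigl\|\sum_i\varepsilon_iG_{tS_i}\Bigr\|^2\le\|G_t\|_*^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:moment}}

The mean follows from independence and isotropy. The second moment is the sum over $a,b,a',b'$ of
\[
\E\bigl[\langle M_{ab},\xi_b\rangle\langle M_{a'b'},\xi_{b'}\rangle\langle\xi_a,\xi_{a'}\rangle\bigr].
\]
By symmetry, a term vanishes unless each index value occurs an even number of times. Three cases remain.
\begin{itemize}
\item If $a=a'$ and $b=b'$, the term is $D\|M_{ab}\|^2$. This includes the case of four equal indices, because $\|\xi_a\|^2=D$.
\item If $a=b\ne a'=b'$, the term is $\langle M_{aa},M_{a'a'}\rangle$.
\item If $a=b'\ne b=a'$, the term is $\langle M_{ab},M_{ba}\rangle$.
\end{itemize}
For Gaussian directions, only the term with four equal indices changes, to $(D+2)\|M_{aa}\|^2$. \qed

\subsection{Scales and Densities}\label{app:params}

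Since $v(L_k)\ge L_k$, definition~\eqref{eq:scales} gives
\begin{equation}\label{eq:Lfacts}
\max\{8L_k,\,v(L_k)\}\le L_{k+1}\le8v(L_k).
\end{equation}
Let $h_k$ attain the maximum defining $e_k$. For $k+2<K$,
\[
v(h_k)\le v(L_{k+1})\le L_{k+2}\le h_{k+2}.
\]
The $h_k$ with even index thus form a chain, and so do those with odd index. Hence $\sum_ke_k\le2$ and $\sum_kp_k\le\frac18\sum_ke_k\le\frac14$. It follows that $\pi\ge1-2\sum_kp_k\ge\frac12$.

\subsection{Proof of Theorem~\ref{thm:unbiased}}

It suffices to show that $\E[w_tz_s^\top]=I_D$ for $s\le t$. Let $A_k$ be the event that $k$ is the highest level at which $I_k(s)$ is active. Averaging over the directions gives
\[
\E[w_tz_s^\top]=I_D\sum_{k=0}^{K-1}\mathbf 1\{I_{k+1}(s)\in\Nb_{k+1}(t)\}\,\frac{\Pr(c_t=1,\ A_k)}{\pi p_k}.
\]
For $k\ge1$, the statement $I_k(s)\in\Nb_k(t)$ is equivalent to $s\ge\min I_k(t-L_k)$. This threshold is nonincreasing in $k$, because the blocks are nested. The statement is false at $k=0$ and true at $k=K$. So there is a unique $k_*\in\{0,\dots,K-1\}$ such that it holds exactly for $k>k_*$.

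For $k<k_*$ the indicator in the sum vanishes. For $k>k_*$, the event $A_k$ makes a block of $\Nb_k(t)$ active, so the probability vanishes. For $k=k_*$, cleanliness of $t$ already makes every higher block containing $s$ inactive. The event is then $\{c_t=1,\ \chi_{I_{k_*}(s)}=1\}$. Since $I_{k_*}(s)\notin\Nb_{k_*}(t)$, its probability is $\pi p_{k_*}$. The sum equals one. \qed

\paragraph{Finite perturbation radius.}
Suppose each $\ell_t$, as a function of the untied weights, has third derivative of operator norm at most $\rho$. The central difference then differs from~\eqref{eq:obs} by at most $\rho\sigma^2(\sum_s\|z_s\|^2)^{3/2}/6$. All $z_s$ and $w_t$ are bounded, so $\hat g$ changes by $O(\sigma^2)$ uniformly in the seed. The constant depends on $\rho,D,n$ and $v$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $G$ have range $h$, and choose $q$ with $L_q\le h<L_{q+1}$.

\paragraph{Reduction to coefficients.}
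Let $P$ have level $k+1$ and let $P'$ have level $j+1$. Let $o_{P'}$ indicate that no block of level at least $j+1$ containing $P'$ is active. With $I$ ranging over level-$j$ blocks, define
\[
Y_{tP'}=\sum_{I\subset P',\ I\notin\Nb_j(t)}\chi_IG_{tI},
\qquad X_{tP'}=c_t\,o_{P'}\,Y_{tP'} .
\]
Because $c_t\chi_I=0$ for $I\in\Nb_j(t)$, equations~\eqref{eq:probe} and~\eqref{eq:decode} give $\hat g=\sum_{P,P'}\langle M_{PP'},\xi_{P'}\rangle\xi_P$, where
\[
M_{PP'}=\frac{2^{j-k}}{\pi p_j}\sum_{t:\,P\in\Nb_{k+1}(t)}X_{tP'} .
\]
The probes use at most $n$ directions, so at most $n$ diagonal coefficients are nonzero. Apply Lemma~\ref{lem:moment} conditionally on the indicators, and bound the cross terms by Cauchy--Schwarz:
\begin{equation}\label{eq:Q}
\E\|\hat g\|^2\le(D+n)Q\le2DQ,\qquad Q=\sum_{P,P'}\E\|M_{PP'}\|^2 .
\end{equation}
Let $Q_{kj}$ be the part of $Q$ coming from the levels fixed above.

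\paragraph{Coarse probes do not contribute.}
If $j\ge1$, $s\le t$ and $I_j(s)\notin\Nb_j(t)$, then $t-s>L_j$. Hence $Y_{tP'}=0$ when $j>q$. From now on $j\le q$, and so $L_j\le h$.

\paragraph{One pair of levels.}
Condition on the indicators at all levels other than $j$, and write $\E_j$ for the remaining expectation. Then $X_{tP'}$ is the product of three factors: a constant in $\{0,1\}$, the indicator that the blocks of $\Nb_j(t)$ are inactive, and $Y_{tP'}$. The last two are independent. If $S$ is the union of the blocks in the sum defining $Y_{tP'}$, then
\[
\|\E_jX_{tP'}\|\le p_j\|G_{tS}\|,\qquad
\E_j\|X_{tP'}\|^2\le p_j^2\|G_{tS}\|^2+p_j(1-p_j)\sum_{I\subset S}\|G_{tI}\|^2 .
\]
Summing over $P'$ and using~\eqref{eq:partition},
\begin{equation}\label{eq:X}
\sum_{P'}\|\E_jX_{tP'}\|^2\le p_j^2\|G_t\|_*^2,\qquad
\sum_{P'}\E_j\|X_{tP'}\|^2\le p_j\|G_t\|_*^2 .
\end{equation}

Now fix $P$ and $P'$. The sum defining $M_{PP'}$ has at most $2L_{k+1}$ terms. Since $G$ has range $h$, at most $L_{j+1}+h\le2L_{q+1}$ of them are not identically zero.

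Under $\E_j$, the variable $X_{tP'}$ depends only on level-$j$ blocks meeting $[t-h,t]$. A block has length at most $h$, so $X_{tP'}$ and $X_{t'P'}$ are independent when $|t-t'|\ge2h$. Each term is therefore correlated with at most $\min\{2L_{k+1},4h\}$ terms, itself included.

Split the second moment into the squared mean and the variance. Use Cauchy--Schwarz on the first, and bound each nonzero covariance by the average of the two second moments. With all sums over $\{t:P\in\Nb_{k+1}(t)\}$, this gives
\[
\E_j\Bigl\|\sum_tX_{tP'}\Bigr\|^2\le
2\min\{L_{k+1},L_{q+1}\}\sum_t\|\E_jX_{tP'}\|^2
+4\min\{L_{k+1},h\}\sum_t\E_j\|X_{tP'}\|^2 .
\]
Each $t$ occurs for two blocks $P$. Sum over $P$ and $P'$, and use~\eqref{eq:X} and $\pi\ge1/2$:
\begin{equation}\label{eq:Qkj}
Q_{kj}\le16\cdot4^{j-k}\Bigl(\min\{L_{k+1},L_{q+1}\}+\frac{2\min\{L_{k+1},h\}}{p_j}\Bigr)\En(G).
\end{equation}

\paragraph{Summing over levels.}
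For $x\ge L_q$, split the following sum at $k=q$ and use $L_{q-i+1}\le8^{1-i}L_q$ for $1\le i\le q$:
\[
\sum_k4^{q-k}\min\{L_{k+1},x\}\le\tfrac43x+L_q\sum_{i\ge1}4^i8^{1-i}\le10x .
\]
Applying this to~\eqref{eq:Qkj} with $x=L_{q+1}$ and with $x=h$ yields
\[
Q\le160\sum_{j\le q}4^{j-q}\Bigl(L_{q+1}+\frac{2h}{p_j}\Bigr)\En(G).
\]
By~\eqref{eq:Lfacts} and monotonicity, $L_{q+1}\le8v(h)$. By~\eqref{eq:dens}, $p_j\ge2^{j-q}h/(16v(h))$. Thus
\[
Q\le160\bigl(\tfrac43\cdot8+2\cdot32\bigr)v(h)\En(G)\le12000\,v(h)\En(G),
\]
and~\eqref{eq:Q} finishes the proof. \qed

\section{Lower Bounds for Arbitrary Schemes}

Both lower bounds in this appendix draw a random $G$ of range $h$ that depends on a vector $u\sim N(0,I_D)$, independently of the seed. Let $\bar u=\E[u\mid\omega,y]$. If the decoder is unbiased on range $h$ and $V(h)<\infty$, then $\E\langle g,u\rangle=\E\langle\hat g,u\rangle=\E\langle\hat g,\bar u\rangle$. By Cauchy--Schwarz,
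\begin{equation}\label{eq:bayes}
\bigl(\E\langle g,u\rangle\bigr)^2\le D\,V(h)\;\E\En(G)\;\E\|\bar u\|^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:known}}

For the lower bound, let $G_{t0}=u$ for $t<h$, with all other entries zero. Then $\E\langle g,u\rangle=\E\En(G)=hD$. Only $\langle u,z_0\rangle$ is observed, so $\E\|\bar u\|^2\le1$. Inequality~\eqref{eq:bayes} gives $V(h)\ge h$.

For the upper bound, let $o$ be uniform modulo $h$. For every integer $t\equiv o$, use the direction $\xi_t$ on $(t-h,t]$. Put $g_t=\sum_sG_{ts}$. Each loss that is read gives $y_t=\langle g_t,\xi_t\rangle$, so $\hat g=h\sum_{t\equiv o}y_t\xi_t$ is unbiased. At most $\lceil n/h\rceil$ losses are read, and Lemma~\ref{lem:moment} gives
\[
\E\|\hat g\|^2\le(D+\lceil n/h\rceil-1)\,h\sum_t\|g_t\|^2\le(Dh+n)\En(G).
\]
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $Z$ be the $D\times n$ matrix with columns $z_s/\|z_s\|$, with a zero column where $z_s=0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Z^\top Z$, extended by zeros. They do not depend on $h$, and $\sum_k\lambda_k\le n$. Write $\tilde V=144V$. We claim that whenever $V(h)<\infty$,
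\begin{equation}\label{eq:window}
\E\sum_{2n/\tilde V(h)<k\le2n/h}\lambda_k\ \ge\ \frac{nh}{\tilde V(h)} .
\end{equation}
Along a chain for $\tilde V$, these index windows are disjoint. Summing~\eqref{eq:window} gives $\sum_ih_i/\tilde V(h_i)\le1$, where ranges with $V(h)=\infty$ contribute zero. It remains to prove the claim.

\paragraph{A Gaussian instance.}
Put $H=\lceil h/2\rceil$ and $m=\lfloor(n+1)/H\rfloor-1$. Since $2H\le n+1$, we have $m\ge1$. Since $(m+2)H>n$, we also have $n/3\le mH\le n$.

For $0\le b<m$, let $S_b=[bH,(b+1)H)$. Draw $u$ and $(u_s)$ independently from $N(0,I_D)$, and set
\[
G_{ts}=\frac uH+\frac{u_s}{\sqrt H}\qquad\text{for } s\in S_b,\quad t\in S_b+(H-1),
\]
with all other entries zero. The lags lie between $0$ and $2H-2\le h-1$, and all positions are at most $n-1$. So $G$ is causal and has range $h$. It has $mH$ nonzero rows, and $\E\langle g,u\rangle=mHD$.

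Let $W_b$ be the $D\times H$ matrix with columns $u_s$, $s\in S_b$. The rows associated with $S_b$ satisfy $\|G_t\|_*\le\|u\|+\|W_b\|_{\mathrm{op}}$. The operator norm of a standard Gaussian $D\times H$ matrix has mean at most $\sqrt D+\sqrt H$~\cite{ds}. Its variance is at most $1$, by the Gaussian Poincar\'e inequality. Hence $\E\|W_b\|_{\mathrm{op}}^2\le5D$ and $\E\En(G)\le12DmH$. Now~\eqref{eq:bayes} gives
\begin{equation}\label{eq:need}
\E\|\bar u\|^2\ge\frac{mH}{12V(h)}\ge\frac{4n}{\tilde V(h)} .
\end{equation}

\paragraph{What the probes reveal.}
Condition on $\omega$. All losses associated with $S_b$ return the same number,
\[
\Bigl\langle u,\frac1H\sum_{s\in S_b}z_s\Bigr\rangle+\frac1{\sqrt H}\sum_{s\in S_b}\langle u_s,z_s\rangle .
\]
The second term is Gaussian with variance $\tau_b^2/H$, where $\tau_b^2=\sum_{s\in S_b}\|z_s\|^2$. These terms are independent of each other and of $u$. Blocks with $\tau_b=0$ reveal nothing, and we discard them.

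After dividing by $\tau_b/\sqrt H$, the observations are $A^\top u$ plus standard Gaussian noise, with $A=ZR/\sqrt H$. Here column $b$ of $R$ has entries $\|z_s\|/\tau_b$ for $s\in S_b$ and zeros elsewhere. The columns of $R$ are orthonormal.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $A^\top A=R^\top Z^\top ZR/H$. There are at most $m\le2n/h$ of them. By Cauchy interlacing, $\mu_k\le\lambda_k/H\le2\lambda_k/h$. The posterior covariance of $u$ is $(I_D+AA^\top)^{-1}$, so
\[
\E\bigl[\|\bar u\|^2\mid\omega\bigr]=\sum_k\frac{\mu_k}{1+\mu_k}
\le\sum_{k\le2n/h}\min\Bigl\{1,\frac{2\lambda_k}h\Bigr\}
\le\frac{2n}{\tilde V(h)}+\frac2h\sum_{2n/\tilde V(h)<k\le2n/h}\lambda_k .
\]
Taking expectations and comparing with~\eqref{eq:need} proves~\eqref{eq:window}. \qed

\paragraph{Remark (Biased decoders).}
Suppose only that $\|\E\hat g-g\|\le\frac1{12}\sqrt{n\En(G)}$ on range $h$. On the instance above, this changes $\E\langle\hat g,u\rangle$ by at most $\frac1{12}\sqrt{12\,nmHD^2}\le mHD/2$. The same proof then gives $\kappa(576V)\le1$.

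\section{Consequences}

\subsection{Proof of Corollary~\ref{cor:price}}

Increasing a profile removes chains and lowers their weights, so it cannot increase the load.

(a) For an integer $\Lambda\ge2$, a longest chain for $h\mapsto\Lambda h$ is $1,\Lambda,\Lambda^2,\dots$. The load is $(1+\lfloor\log_\Lambda n\rfloor)/\Lambda$, which is at most one exactly when $\Lambda\ge\Lambda_n$.

Take $v(h)=2\min\{\Lambda_nh,n\}$. In a chain, only the last element can have $v(h)=2n$, and its weight is then at most $1/2$. The elements with $v(h)<2n$ form a chain for $h\mapsto\Lambda_nh$, so their total weight is at most $1/2$. Theorem~\ref{thm:upper} applies.

Conversely, suppose $V(h)\le\lambda h$ for all $h$. Proposition~\ref{prop:known} gives $\lambda\ge1$, and Theorem~\ref{thm:lower} gives $\lceil144\lambda\rceil\ge\Lambda_n$. Hence $145\lambda\ge\Lambda_n$.

(b) Take $v(h)=c\,hx(\log_2x)^\delta$ with $c\ge1$. Along a chain, $x_{i+1}\ge x_i+\log_2x_i$. For $r\ge1$, at most $2^{r+1}/r$ elements have $x_i\in[2^r,2^{r+1})$, and each has weight at most $1/(c2^rr^\delta)$. So $\kappa(v)\le(2/c)\sum_rr^{-1-\delta}$. For $\delta>0$ this is at most one when $c$ is large enough.

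For $\delta=0$ and any $c\ge1$, consider the chain $h_1=1$, $h_{i+1}=\lceil v(h_i)\rceil$. It satisfies $x_{i+1}\le x_i+\log_2(2cx_i)$. For all large $r$, it has at least $2^r/(3r)$ elements with $x_i\in[2^r,2^{r+1})$, each of weight at least $1/(c2^{r+1})$. The load therefore diverges as $n\to\infty$, and Theorem~\ref{thm:lower} excludes the bound.

(c) Add $n$ to the candidates, and let $v(h)$ be $m+1$ times the least candidate that is at least $h$. A chain has at most one element rounded up to each candidate, and each element has weight at most $1/(m+1)$. So $\kappa(v)\le1$. \qed

\subsection{Proof of Corollary~\ref{cor:conv}}

We use the standard descent argument~\cite{gl}. Given $\theta$ and the bases, the $B$ estimates are independent and have mean $\nabla F(\theta)$. The proof of Theorem~\ref{thm:upper} was conditional on the bases, so their average $\bar g$ satisfies $\E\|\bar g\|^2\le\|\nabla F(\theta)\|^2+CD\Sigma^2/B$. Smoothness and $\eta\le1/\mathcal L$ give
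\[
\E F(\theta-\eta\bar g)\le F(\theta)-\frac\eta2\|\nabla F(\theta)\|^2+\frac{C\mathcal L\eta^2D\Sigma^2}{2B}.
\]
Sum over the steps and divide by $\eta T/2$. \qed

\section{Why Fixed Correlations Fail}

We prove Proposition~\ref{prop:fixed}, assuming $V(n)<\infty$. Replacing the $\beta_{ta}$ by their means preserves unbiasedness. By Jensen's inequality it does not increase any second moment, so the upper bounds given by the original profile $V$ still hold.

Regard $\alpha_s$ and $\beta_t$ as deterministic vectors in $\R^d$, where $d$ is the number of directions. Unbiasedness says that $\langle\beta_t,\alpha_s\rangle=1$ for $s\le t$.

\paragraph{Two test instances.}
For $G_{ts}=a_{ts}u$ with $\|u\|=1$, Lemma~\ref{lem:moment} gives
\[
\E\|\hat g\|^2\ge(D-1)\Bigl\|\sum_{s\le t}a_{ts}\beta_t\alpha_s^\top\Bigr\|_F^2 .
\]
Put $X=\frac1n\sum_t\alpha_t\beta_t^\top$ and $\Pi=\alpha_0\beta_{n-1}^\top$. Apply the inequality first with $(a_{ts})$ the identity, and then with the single nonzero entry $a_{n-1,0}=1$. Since $D-1\ge D/2$,
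\[
\tr X=1,\qquad\|X\|_F^2\le\frac{2V(1)}n=\frac1N,\qquad\|\Pi\|_{\mathrm{op}}^2\le2V(n).
\]

\paragraph{Causality gives a nilpotent matrix.}
Let $\mathsf A$ and $\mathsf B$ have columns $\alpha_s$ and $\beta_t$. Entry $(t,s)$ of $\mathsf B^\top(I-\Pi)\mathsf A$ is $\langle\beta_t,\alpha_s\rangle-1$, which vanishes for $s\le t$. This matrix is nilpotent, and hence so is $(I-\Pi)X=(I-\Pi)\mathsf A\mathsf B^\top/n$. Put $Y=I-NX$. Since $\Pi X$ has rank at most one,
\[
1=\det\bigl(I-N(I-\Pi)X\bigr)=\det Y+N\tr\bigl(\operatorname{adj}(Y)\,\Pi X\bigr).
\]

\paragraph{Determinant estimate.}
The remaining step is a finite-dimensional form of Carleman's estimate~\cite{carleman}. We have $\|Y\|_F^2=d-2N+N^2\|X\|_F^2\le d-N$. Apply $x\le e^{x-1}$ to all the squared singular values of $Y$, and then to the largest $d-1$ of them. This gives
\[
|\det Y|\le e^{-N/2},\qquad\|\operatorname{adj}Y\|_{\mathrm{op}}\le e^{(1-N)/2}.
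\]
The matrix $N\Pi X$ has rank at most one and norm at most $\sqrt{2NV(n)}$. Therefore
\[
1\le e^{-N/2}\bigl(1+\sqrt{2eNV(n)}\bigr),
\]
which is the stated inequality. Since $V(n)\ge n\ge2$ by Proposition~\ref{prop:known}, it implies $N=O(\log V(n))$.

Finally, if $V(n)>n^2$, then $V(n)/n>n$. Otherwise $N=O(\log n)$, and $V(1)=n/(2N)=\Omega(n/\log n)$. \qed

\end{document}
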